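\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\supp}{supp}
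\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Quintic NLS: global controllability]{Global controllability of smooth states of the quintic Schr\"odinger equation from any open set, on generic and homogeneous three-manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article concerns the exact controllability of the quintic Schr\"odinger equation, focusing or defocusing, on a closed connected Riemannian three-manifold. We prove that any smooth state, however large, can be steered exactly to any other smooth state, in any positive time, by a smooth force supported in an open set $\omega$, provided that the embedded geodesic arcs with both ends in $\omega$ cover a dense set. This condition holds for every nonempty open set when the metric is homogeneous, and also for a residual set of metrics on each manifold. The geometric control condition is not required. In particular, the result applies to small balls of the round sphere, from which the linear equation is not controllable. The proof uses a resonance of the quintic term to turn high-frequency waves into a force acting far from $\omega$. A random superposition of Gaussian beams carries large waves through conjugate points, and an iteration of Nash--Moser type removes the remaining error.
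\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Addressed issue}
Let $(M,g)$ be a smooth closed connected Riemannian manifold of dimension three, let $\omega\subset M$ be a nonempty open set, and let $\lambda\in\{-1,1\}$. We study the energy-critical Schr\"odinger equation
\begin{equation}\label{nls}
\left\{
\begin{array}{ll}
i\partial_tu+\Delta u=\lambda|u|^4u+f, & (t,x)\in[0,T]\times M,\\
u(0,x)=u_0(x), & x\in M,
\end{array}
\right.
\end{equation}
in which the control is a force $f$ supported in $\omega$.

Our starting point is the work of Braz e Silva, Capistrano-Filho, Carvalho and Dos Santos Ferreira on $\R^3$, with $\omega$ the exterior of a ball. They obtained null controllability for small $H^1$ data in \cite{BCCD1}. In \cite{BCCD2} they obtained exponential stabilization of the defocusing equation, with an added linear term, for data bounded in $H^1$ and small in $H^{-1}$, and they left global controllability open. The argument of \cite{BCCD2} shows that the quintic term is negligible along suitable sequences, and then uses the fact that every ray meets $\omega$. We ask whether the smallness and the condition on rays are needed at all.

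\medskip
\noindent\textbf{Control problem:} Given $T>0$ and two smooth states $u_0,u_1$ of arbitrary size, is there a force supported in $\omega$ for which $u(T)=u_1$, even if some geodesics never meet $\omega$?

\subsection{Literature review}
The linear Schr\"odinger equation is exactly controllable in any time under the geometric control condition (GCC), which asks that every geodesic meet $\omega$; see Lebeau \cite{Leb}. Any open set suffices on flat tori \cite{Jaf,AM} and on negatively curved surfaces \cite{DJN}. On the sphere, eigenfunctions concentrating on a great circle prevent controllability when $\overline\omega$ misses that circle.

For nonlinear equations and large data, the usual method combines stabilization with local controllability, and gives a control time that depends on the data. It was carried out under GCC and a unique continuation assumption by Dehman, G\'erard and Lebeau \cite{DGL} on surfaces and by Laurent \cite{La2} for the cubic equation on some three-manifolds. See \cite{La1} for dimension one and \cite{La3} for a survey. Local results hold on rectangles \cite{RZ} and, for cubic and quintic terms, outside non-trapping obstacles \cite{CRZ}.

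The closest earlier result that we know is due to Niu and Xiang \cite{NX}. They proved small-time global exact controllability in $L^2$ for the cubic equation on the circle, by sending large high-frequency packets from $\omega$ back to $\omega$. The packets act on the state through its phase. In all these nonlinear results the linear equation is controllable from $\omega$. Small-time global results are also known for other kinds of control, such as bilinear controls on the circle \cite{Ner} and, in the approximate sense, forces taken in a saturating space \cite{Sar,BDP}.

\subsection{Main results and heuristics}
An \emph{embedded arc} is an injective unit-speed geodesic $\gamma:[0,\ell]\to M$ with $\ell>0$. Let $\Omega$ be the union of the embedded arcs with both ends in $\omega$. Small perturbations of such an arc are of the same kind, so $\Omega$ is open.

\begin{assumption}\label{A}
The set $\Omega$ is dense in $M$.
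\end{assumption}

\begin{theorem}\label{main}
Let Assumption \ref{A} hold. For every $T>0$ and all $u_0,u_1\in C^\infty(M)$ there exists $f\in C_c^\infty((0,T)\times\omega)$ such that \eqref{nls} has a solution $u\in C^\infty([0,T]\times M)$ with $u(T)=u_1$.
\end{theorem}

GCC is a condition on every point and every direction, and it fails for any small ball away from a closed geodesic. Assumption \ref{A} asks for one direction at a dense set of points, and it often puts no restriction on $\omega$.

\begin{theorem}\label{geom}
Assumption \ref{A}, and hence the conclusion of Theorem \ref{main}, holds for every nonempty open set $\omega$ in each of the following cases.
\begin{itemize}
\item[i.] The isometry group of $(M,g)$ is transitive, as for the round sphere $S^3$ or $S^2\times S^1$.
\item[ii.] $M$ is arbitrary and $g$ belongs to a residual set of smooth metrics, independent of $\omega$.
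\end{itemize}
\end{theorem}

In the setting of \cite{BCCD1,BCCD2} we obtain global controllability between smooth states, and trapped rays are allowed inside the ball. Write $H^\infty=\bigcap_sH^s(\R^3)$.

\begin{corollary}\label{R3}
Let $g$ be a smooth metric on $\R^3$ which is Euclidean on $\omega=\{|x|>R\}$. Suppose that the embedded arcs with both ends in $\omega$ cover a dense set, as is the case for every rotation-invariant metric. For every $T>0$ and all $u_0,u_1\in H^\infty$ there are $u,f\in C^\infty([0,T];H^\infty)$ satisfying \eqref{nls} on $\R^3$, with $f=0$ for $|x|\le R$ and $u(T)=u_1$.
\end{corollary}

The next statement shows that Theorem \ref{main} is a nonlinear effect, and that it cannot hold in a fixed Sobolev space $H^s$ with $s>3/2$. Its first part is classical.

\begin{proposition}\label{sphere}
Let $M$ be the round sphere $S^3$ and let $\overline\omega$ miss a great circle. Consider forces in $L^1(0,T;L^2)$ supported in $\omega$.
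\begin{itemize}
\item[i.] Some smooth state cannot be steered to zero by the linear equation.
\item[ii.] If $3/2<s\le s'<2s-3/2$, there are arbitrarily small $u_0\in H^{s'}$ for which no solution $u\in C([0,T];H^s)$ of \eqref{nls} satisfies $u(T)=0$.
\end{itemize}
\end{proposition}

We now describe the proof. There are positive numbers $k_1,\dots,k_4$ with $2k_1+k_4=k_2+k_3$, whose squares satisfy the same relation. Four waves $v_j$ of frequencies $k_j/h$ moving along one geodesic therefore produce a term $v_1^2\bar v_2\bar v_3v_4$ that does not oscillate. This term acts as a force outside $\omega$. The waves are emitted at one end of an arc and absorbed at the other. Their oscillating products move along the same arc and are absorbed too.

For large data the waves must be large, and this causes two difficulties. First, a smooth family of rays may focus before it returns to $\omega$. We use instead $1/h$ Gaussian beams on independent random geodesics. Each has cross-section $h$, so their overlap is $O(|\log h|)$ everywhere, including near conjugate points. With amplitude $A$ and duration $A^{-5}$, the force changes the state by an amount of order one, while the linearized potential has time integral $O(A^{-1}|\log h|^4)$. Second, errors left on trapped geodesics must be small in a high Sobolev norm. Our beams are nearly time-harmonic, so the error that they leave varies slowly in time. Once they are switched off, the equation turns this into regularity in space.

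This brings any state close to zero in $H^s$. We then reach zero exactly by using the same resonance with small waves, at a rapidly increasing sequence of frequencies.

\begin{remark}
We add some comments on scope and on the origin of the ideas.
\begin{itemize}
\item[i.] Existence of the solution up to time $T$ is part of Theorem \ref{main}. No global theory for the uncontrolled equation is used.
\item[ii.] We do not know whether Assumption \ref{A} can be dropped. At a self-intersection of an arc, the waves can generate new directions, which may be trapped. We also do not treat $H^1$ data or the feedback law of \cite{BCCD2}.
\item[iii.] Gaining control through the nonlinearity is the idea of the return method and of power series expansions \cite{Cor,CGR}, and of the method of Agrachev and Sarychev \cite{AS,Sar}. Interacting waves serve as artificial sources in inverse problems \cite{KLU}. One-dimensional quintic resonances, which have no cubic analogue, were exploited in \cite{GT}. The main point of the present work is the large-data construction of Section \ref{sec3}.
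\end{itemize}
\end{remark}

\subsection{Structure of the work}
Section \ref{sec2} introduces the resonance and shows how to absorb waves that follow an arc. Section \ref{sec3} proves approximate controllability for large data, and Section \ref{sec4} proves exact controllability near zero. Theorems \ref{main} and \ref{geom} and Corollary \ref{R3} are proved in Section \ref{sec5}. Appendix \ref{apA} contains a stability estimate, and Appendix \ref{apB} proves Proposition \ref{sphere}.

\section{Waves along an embedded arc}\label{sec2}

\subsection{Semiclassical notation}
Set $P=i\partial_t+\Delta$ and $\cN(u)=\lambda u^3\bar u^2$. We identify vectors and covectors. The Hamiltonian flow of $|\xi|^2$ is denoted by $G_\tau$; it follows geodesics with speed $2|\xi|$. We use the norms
\[
\|v\|_{H^s_h}=\|(1-h^2\Delta)^{s/2}v\|_{L^2},\qquad \|v\|_{W^{s,\infty}_h}=\max_{l\le s}\|(h\nabla)^lv\|_{L^\infty}.
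\]
Our functions depend on a small number $h>0$ and on other parameters, such as time, data or random variables. Unless a probability is mentioned, estimates are uniform in these parameters. A function is \emph{negligible}, or $O(h^\infty)$, if it and each of its derivatives are $O(h^N)$ for every $N$.

\begin{definition}
A function $v$ with polynomially bounded $L^2$ norm is \emph{microlocalized} in $K\subset T^*M$ if there is a compact set $K'\subset K$ such that $v-\Psi v=O(h^\infty)$ for every compactly microlocalized semiclassical pseudodifferential operator $\Psi$ equal to the identity microlocally near $K'$. If $v$ depends on time, we require the same of its time derivatives. We say that $v$ is \emph{localized} in an open set $O\subset M$ if it is microlocalized in $T^*O$.
\end{definition}

Up to a negligible term, a function localized in $O$ is supported in a fixed compact subset of $O$. We use the following standard facts \cite{Zw}, for $v$ and $v'$ microlocalized in compact sets $K$ and $K'$.
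\begin{itemize}
\item[(M1)] For $\tau$ in a compact interval $I$, $e^{ih\tau\Delta}v$ is microlocalized in $\bigcup_{\tau\in I}G_\tau(K)$.
\item[(M2)] The conjugate $\bar v$ is microlocalized in $\{(x,-\xi):(x,\xi)\in K\}$, and $vv'$ is microlocalized in the fiberwise sum of $K$ and $K'$.
\item[(M3)] Up to $O(h^\infty)$, we have $\|v\|_{H^s_h}\le C_s\|v\|_{L^2}$ and $\|v\|_{W_h^{s,\infty}}\le C_s\|v\|_{L^\infty}\le C_s'h^{-3/2}\|v\|_{L^2}$.
\item[(M4)] For a constant $R>0$ and the parameter $h/R$, $v$ is microlocalized in $\{(x,\xi/R):(x,\xi)\in K\}$.
\end{itemize}

\subsection{A resonance}
Let
\[
k_1=1,\qquad k_2=2+\pi,\qquad k_3=2+\pi^{-1},\qquad k_4=2+\pi+\pi^{-1}.
\]
A direct computation gives
\begin{equation}\label{res}
2k_1+k_4=k_2+k_3,\qquad 2k_1^2+k_4^2=k_2^2+k_3^2.
\end{equation}
Since $\pi$ is transcendental, $k_1,k_2,k_3$ form a basis of the additive group $\Gamma\subset\R$ generated by the $k_j$. The \emph{type} of a monomial in variables $v_j,\bar v_j$ is the element of $\Gamma$ obtained by adding $k_j$ for each factor $v_j$ and $-k_j$ for each factor $\bar v_j$.

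\begin{lemma}\label{algebra}
The only term of type $0$ in the expansion of $\cN(v_1+\dots+v_4)$ is $6\lambda v_1^2\bar v_2\bar v_3v_4$. No nonempty proper subproduct of this monomial has type $0$.
\end{lemma}

\begin{proof}
The integer relations among the $k_j$ are the multiples of $(2,-1,-1,1)$. The entries of this vector add up to $1$, as do the net exponents of any monomial in $\cN$. Their absolute values add up to $5$. Both claims follow.
\end{proof}

\subsection{Absorption}
Fix an open set $O$ and an embedded arc $\gamma:[0,\ell]\to M$ with both ends in $O$. For $p\ne0$ let
\[
X_p=\{(\gamma(\theta),p\dot\gamma(\theta)):0\le\theta\le\ell\},
\]
and let $X_0$ be the whole zero section of $T^*M$. A function has \emph{type $p$ and width $\rho$} if it is microlocalized within distance $\rho$ of $X_p$.

Because $\gamma$ is embedded, $|\theta-\theta'|\le C\dist(\gamma(\theta),\gamma(\theta'))$. By (M2), a product of functions of types $p,p'$ and width $\rho$ thus has type $p+p'$ and width $C\rho$. Conjugation changes the sign of the type.

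\begin{lemma}\label{absorb}
Let $p\neq0$ and $\rho>0$.
\begin{itemize}
\item[i.] For each point of $X_p$ there are a neighborhood $\mathcal W$ and a smooth function $\chi(\tau)$, equal to $1$ near $0$ and supported in $|\tau|\le1+\ell/|p|$, with the following property. The set $G_\tau(\mathcal W)$ is within distance $\rho$ of $X_p$ for $\tau\in\supp\chi$, and lies in a compact subset of $T^*O$ for $\tau\in\supp\chi'$.
\item[ii.] There are $\rho'>0$, finitely many such functions $\chi_j$, and pseudodifferential operators $\Psi_j$ such that
\[
\cG_pF(t)=-i\sum_j\int_0^\infty\chi_j(t'/h)\,e^{it'\Delta}\Psi_jF(t-t')\,dt'
\]
has type $p$ and width $\rho$, and $P\cG_pF-F$ is localized in $O$, whenever $F$ has type $p$ and width $\rho'$.
\item[iii.] For $\beta\in\R$ and $F=F(x)$, define $\cR_p$ by $\cG_p(e^{-i\beta t}F)=e^{-i\beta t}\cR_pF$. Uniformly in $\beta$,
\begin{equation}\label{Rp}
\|\cR_p\|_{L^2\to L^2}\le Ch,\qquad\|\cR_p\|_{L^2\to L^\infty}\le C.
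\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
In both time directions, the orbit of a point of $X_p$ stays in $X_p$ until it reaches an end of the arc. Let $\chi$ drop from $1$ to $0$ just after these two times, while the orbit is still in $T^*O$, close to $X_p$, and over an embedded extension of $\gamma$. Continuity of the flow gives i. We take $\mathcal W\subset\{|p|/2<|\xi|<2|p|\}$.

Cover $X_p$ by finitely many such neighborhoods, and let $(\Psi_j)$ be a subordinate microlocal partition of the identity near $X_p$. Then
\[
P\cG_pF=\sum_j\Psi_jF+h^{-1}\sum_j\int_0^\infty\chi_j'(t'/h)\,e^{it'\Delta}\Psi_jF(t-t')\,dt',
\]
and ii follows from (M1).

Finally, $\cR_p=\sum_jm_j(\sqrt{-\Delta})\Psi_j$, where $|m_j(\mu)|\le Ch(1+h|\beta-\mu^2|)^{-1}$ by one integration by parts. This gives the first bound. By H\"ormander's theorem \cite{Hor}, the spectral projector of $\sqrt{-\Delta}$ on $[l,l+1)$, $l\ge1$, has norm at most $Cl$ from $L^2$ to $L^\infty$ in dimension three. Up to a negligible operator only integers $l\simeq1/h$ contribute, so the Cauchy--Schwarz inequality gives
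\[
\|\cR_p\|_{L^2\to L^\infty}^2\le C\sum_{l\simeq1/h}\frac{l^2h^2}{(1+h|\beta-l^2|)^2}+O(h^\infty)\le C.
\]
In the last step we used that consecutive numbers $hl^2$ are at distance $\simeq1$.
\end{proof}

\begin{remark}\label{widths}
We shall alternate products and operators $\cG_p$ a fixed finite number of times. The types that occur form a finite set, known in advance. We choose the widths and the operators backwards, starting from the last step, so the operators may differ from step to step. All steps are then justified if the initial width is small enough, and all widths can be made as small as we wish.
\end{remark}

\section{Approximate controllability for large data}\label{sec3}

Fix an even integer $s\ge2$. For an open set $O$, let $\cJ(O)$ be the set of $\phi\in C^\infty(M)$ with the following property. For every $u_0\in C^\infty(M)$ and $\eta>0$, there are $T\in(0,\eta)$ and $f\in C_c^\infty((0,T)\times O)$ such that the solution of \eqref{nls} exists on $[0,T]$ and
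\[
\|u(T)-u_0-\phi\|_{H^s}<\eta.
\]
We call its elements \emph{jumps}. The set $\cJ(O)$ is stable under addition, and it is closed in $C^\infty(M)$ for the $H^s$ norm. The goal of this section is the following result.

\begin{theorem}\label{approx}
Under Assumption \ref{A}, $\cJ(\omega)=C^\infty(M)$.
\end{theorem}

It rests on a statement about a single arc.

\begin{proposition}\label{jump}
If $x_0$ lies on an embedded arc with both ends in an open set $O$, then $C_c^\infty(B)\subset\cJ(O)$ for some neighborhood $B$ of $x_0$.
\end{proposition}

\subsection{Random Gaussian beams}
Extending the arc $\gamma$ slightly, we assume that $x_0$ is not one of its ends. Parametrize the nearby geodesics as $\gamma_q$, where $q$ lies in a small ball $Q\subset\R^4$ centered at $0$, $\gamma_0=\gamma$, and $(q,\theta)\mapsto(\gamma_q(\theta),\dot\gamma_q(\theta))$ is a flow box in the unit tangent bundle. Let $(\theta,y)\in\R\times\R^2$ be Fermi coordinates along $\gamma_q$.

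We recall the Gaussian beam construction; see \cite{Ral} and \cite[Section 3]{DKLS}. It provides functions
\[
B_{q,\mu}(x)=e^{i\mu\Theta(q,x)}a(q,x,\mu),\qquad\mu\ge1,
\]
supported in a thin tube around $\gamma_q$, such that
\begin{itemize}
\item $\Theta=\theta+O(|y|^2)$ and $\im\Theta\ge c|y|^2$;
\item $a(\cdot,\cdot,\mu)$ converges in $C^\infty$, as $\mu\to\infty$, to a function $a_0$ with $a_0(0,x_0)\ne0$;
\item $(\Delta+\mu^2)B_{q,\mu}=O(\mu^{-\infty})$ outside a fixed compact subset of $O$.
\end{itemize}
The amplitude includes a cutoff in $\theta$ which vanishes near $0$ and $\ell$ and is nonconstant only inside $O$. Conjugate points are allowed. The dependence on $q$ is smooth, because the construction consists of ordinary differential equations along $\gamma_q$ followed by Borel summation.

Given $\kappa\in\R$, set
\[
\mu_1=\frac1h+\frac{\kappa}{2-2/k_4},\qquad\mu_2=\frac{k_2}h,\qquad\mu_3=\frac{k_3}h,\qquad\mu_4=(\mu_2^2+\mu_3^2-2\mu_1^2)^{1/2}.
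\]
By \eqref{res}, each $\mu_j-k_j/h$ has a finite limit as $h\to0$, and
\begin{equation}\label{detune}
2\mu_1^2+\mu_4^2=\mu_2^2+\mu_3^2,\qquad2\mu_1+\mu_4-\mu_2-\mu_3\longrightarrow\kappa.
\end{equation}
In particular there is an additive map $\beta:\Gamma\to\R$ with $\beta(k_j)=\mu_j^2$ for $j=1,\dots,4$.

Take $h=1/n$ with $n$ an integer. Let $q_1,\dots,q_n$ be uniformly distributed in $Q$, and let $\zeta_1,\dots,\zeta_n$ be uniformly distributed characters of $\Gamma\simeq\Z^3$, all independent. Given $c_4\in C_c^\infty(Q)$, choose $c_1=c_2=c_3\in C_c^\infty(Q)$ equal to $1$ on $\supp c_4$, and define
\[
V_j=\sum_{\nu=1}^n\zeta_\nu(k_j)\,c_j(q_\nu)\,B_{q_\nu,\mu_j},\qquad j=1,\dots,4.
\]
For every realization $V_j$ has type $k_j$, and its width is small when $Q$ is small. Finally, define $I:C_c^\infty(Q\times(0,\ell))\to C^\infty(M)$ by
\[
\int_M(IF)\psi\,dx=\iint F(q,\theta)\,\psi(\gamma_q(\theta))\,dq\,d\theta.
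\]
This is integration along the fibers of a submersion, so it is well defined and continuous.

\begin{lemma}\label{random}
Let $Z$ be a monomial of degree between $1$ and $5$ in the $V_j$ and $\bar V_j$.
\begin{itemize}
\item[i.] $\E Z$ converges in $C^\infty(M)$ as $h\to0$, and it vanishes unless $Z$ has type $0$. For $Z_*=V_1^2\bar V_2\bar V_3V_4$, the limit is $I(c_4(q)e^{i\kappa\theta}H(q,\theta))$. Here $H$ is smooth, is independent of $\kappa$ and $c_4$, vanishes for $\theta$ near $0$ and $\ell$, and is nonzero at the point $(0,\theta_0)$ with $\gamma(\theta_0)=x_0$.
\item[ii.] With probability tending to $1$, $\|V_j\|_{L^\infty}\le C|\log h|$ for all $j$.
\item[iii.] For every $N\ge2$ and every deterministic $\psi\in L^2(M)$,
\[
\Big(\E\Big|\int_M(Z-\E Z)\psi\,dx\Big|^N\Big)^{1/N}\le C_Nh^{1/3}\|\psi\|_{L^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Expand $Z$, and group its factors into blocks according to the index $\nu$. Averaging over the characters removes every term with a block of nonzero type. A partition into $d$ blocks of type $0$ contributes $n(n-1)\cdots(n-d+1)$ times a product of $d$ integrals of the form
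\[
\int_Qe^{-2k\im\Theta(q,x)/h}\,b(q,x,h)\,dq.
\]
Here $k>0$ is the sum of the $k_j$ over the unconjugated factors of the block, and $b$ converges in $C^\infty$ and has compact support in $q$.

A geodesic can be displaced in any normal direction at a given point, so $q\mapsto y(q,x)$ is a submersion near $y=0$. We take $y$ as two of the variables of integration and substitute $y=\sqrt h\,y'$. This shows that $h^{-1}$ times the integral converges in $C^\infty(M)$.

By Lemma \ref{algebra}, only the partition with one block contributes to $\E Z_*$. To identify the limit, integrate against a test function and apply Laplace's method in $y$, with $q$ and $\theta$ fixed. By \eqref{detune} we get the stated formula, where $H$ is a positive smooth function times $|a_0|^4a_0(q,\gamma_q(\theta))$. This proves i.

The $\nu$th term of $V_j$ is bounded by $Cb_\nu$, where $b_\nu(x)=\exp(-c\dist(x,\gamma_{q_\nu})^2/h)$. We have
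\[
0\le b_\nu\le1,\qquad\|b_\nu\|_{L^1}\le Ch,\qquad\E b_\nu(x)\le Ch.
\]
Hence $\E\exp(\sum_\nu b_\nu(x))\le(1+Ch)^n\le C$. The sum has Lipschitz constant $O(h^{-2})$. Using a net of mesh $h^2$, we find that $S=1+\sup_x\sum_\nu b_\nu(x)$ satisfies $\E e^S\le Ch^{-6}$. This gives ii, and also $\E S^N\le C_N|\log h|^N$ for every $N$.

For iii we use the moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM}. If $Y$ is a function of independent variables, and $Y^\nu$ is obtained by replacing the $\nu$th variable by an independent copy, then
\[
\E|Y-\E Y|^N\le C_N\,\E\Big(\sum_\nu|Y-Y^\nu|^2\Big)^{N/2}.
\]
Take $Y=\int Z\psi$, with variables $(q_\nu,\zeta_\nu)$, and mark by primes the quantities formed from the copies. Then $|Z-Z^\nu|\le C(S+S')^4(b_\nu+b_\nu')$. The Cauchy--Schwarz inequality yields
\[
\sum_\nu|Y-Y^\nu|^2\le C(S+S')^8h\sum_\nu\int_M(b_\nu+b'_\nu)|\psi|^2dx\le C(S+S')^9h\|\psi\|_{L^2}^2,
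\]
and iii follows.
\end{proof}

\subsection{Construction of the jumps}

\begin{proof}[Proof of Proposition \ref{jump}]
Set
\[
\delta=\frac1{100s},\qquad A=h^{-\delta},\qquad T=A^{-5},\qquad J=1+\frac{2(s+1)}\delta.
\]
We make $J$ corrections below. Following Remark \ref{widths}, we fix the operators $\cG_p$ and then the ball $Q$. These depend only on $\gamma$, $O$ and $s$. We then fix $u_0$, $\kappa$ and $c_4$, on which the constants may depend. We use the slow time $\sigma=t/T\in[0,1]$ and a real function $\alpha\in C_c^\infty(0,1)$ with $\int\alpha^5=1$.

\step{Step 1. The mean field.}
Put $V=A\alpha(\sigma)\sum_je^{-i\mu_j^2t}V_j$, and let $U$ be the deterministic solution of
\[
PU=\E\,\cN(U+V),\qquad U|_{t=0}=u_0.
\]
By Lemmas \ref{algebra} and \ref{random}, this equation reads
\[
i\partial_\sigma U+T\Delta U=6\lambda\alpha^5\,\E Z_*+A^{-1}F_h(\sigma,x,U,\bar U),
\]
where $F_h$ is a polynomial in $(U,\bar U)$ with coefficients bounded in $C^\infty([0,1]\times M)$. Indeed, monomials of type $0$ carry no oscillation in time. By energy estimates, for small $h$ the solution exists for $0\le\sigma\le1$ and is bounded in $C^\infty([0,1]\times M)$. Moreover,
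\begin{equation}\label{limit}
U|_{\sigma=1}\longrightarrow u_0-6i\lambda\,I(c_4e^{i\kappa\theta}H)\quad\text{in }C^\infty(M).
\end{equation}

\step{Step 2. The correction scheme.}
We work with finite sums
\[
u=\sum_{p\in\Gamma}e^{-i\beta(p)t}u_p(\sigma,x),\qquad u_p\text{ of type }p.
\]
Since $\beta$ is additive, $\cN$ preserves this form. The operator $P$ acts on $u_p$ as $\beta(p)+\Delta+iT^{-1}\partial_\sigma$. For $p\ne0$, let $\cR_p$ be given by Lemma \ref{absorb} with $\beta=\beta(p)$, acting for each fixed $\sigma$. It inverts $\beta(p)+\Delta$ up to terms localized in $O$. For $p=0$ and $F$ vanishing near $\sigma=0$, set
\[
\cR_0F(\sigma)=-iT\int_0^\sigma e^{iT(\sigma-\sigma')\Delta}F(\sigma')\,d\sigma'.
\]
This operator preserves every condition $|\xi|\le\rho$ and commutes with $\partial_\sigma$. It satisfies $\Delta\cR_0F=F-iT^{-1}\cR_0\partial_\sigma F$. Since $H^2\subset L^\infty$, taking suprema in $\sigma$ gives
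\begin{equation}\label{R0}
\|\cR_0F\|_{L^2}\le T\|F\|_{L^2},\qquad\|\cR_0F\|_{L^\infty}\le C(\|F\|_{L^2}+\|\partial_\sigma F\|_{L^2}).
\end{equation}

Start from $u^{(0)}=U+V$ and
\[
r^{(0)}=\E\,\cN(u^{(0)})-\cN(u^{(0)})+iA^6\alpha'(\sigma)\sum_je^{-i\mu_j^2t}V_j.
\]
For $0\le m<J$, define
\begin{gather}
w^{(m)}_p=-\cR_pr_p^{(m)},\qquad u^{(m+1)}=u^{(m)}+w^{(m)},\notag\\
r^{(m+1)}=\cN(u^{(m)})-\cN(u^{(m+1)})+iT^{-1}\sum_{p\ne0}e^{-i\beta(p)t}\partial_\sigma w_p^{(m)}.\label{rec}
\end{gather}
By induction, $r^{(m)}$ and $w^{(m)}$ vanish near $\sigma=0$, and all components of nonzero type vanish for $\sigma\notin\supp\alpha$. Also
\begin{equation}\label{appeq}
Pu^{(m)}=\cN(u^{(m)})+f^{(m)}+r^{(m)}+O(h^\infty),\qquad f^{(m)}\in C_c^\infty((0,T)\times O).
\end{equation}

For $a\in\{2,\infty\}$, let $|w|_a$ be the supremum of $\|\partial_\sigma^lw_p\|_{L^a}$ over $\sigma$, $p$ and $l\le l_0$. The order $l_0$ starts at $J+s$ and drops by one at each correction; we omit it from the notation.

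\step{Step 3. The first correction is small.}
Each $r^{(0)}_p$ is a finite sum of terms $b(\sigma,x)(Z-\E Z)$, where $Z$ is a monomial as in Lemma \ref{random}. The coefficient $b$ is deterministic, vanishes near $\sigma=0$, and is $O(A^6)$ in $C^\infty$. By \eqref{Rp} and \eqref{R0}, for fixed $(\sigma,x)$ the number $\partial_\sigma^lw_p^{(0)}(\sigma,x)$ is a sum of deterministic linear functionals of the functions $Z-\E Z$, with norms $O(A^6)$ on $L^2$. Lemma \ref{random} iii and integration in $(\sigma,x)$ give
\[
\E\|\partial_\sigma^lw_p^{(0)}\|^N_{L^N([0,1]\times M)}\le C_N(A^6h^{1/3})^N\le C_Nh^{0.3N}.
\]
With probability tending to $1$, these finitely many norms are at most $h^{0.29}$.

The same functions have Lipschitz constants at most $h^{-C_1}$, with $C_1$ independent of $N$. If one of them reached the modulus $h^{1/4}$, its $L^N$ norm would be at least $ch^{1/4+4(C_1+1)/N}$. This is impossible for a large fixed $N$ and small $h$. Together with Lemma \ref{random} ii, this shows that for each small $h$ there is a realization with
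\begin{equation}\label{first}
|u^{(0)}|_\infty\le CA|\log h|,\qquad|r^{(0)}|_2\le CA^6|\log h|^5,\qquad|w^{(0)}|_\infty\le h^{1/4}.
\end{equation}
We fix it. From \eqref{Rp}, \eqref{rec} and \eqref{first},
\[
|r^{(1)}|_2\le CA^4|\log h|^4h^{1/4}+ChA^{11}|\log h|^5\le h^{1/5}.
\]

\step{Step 4. The other corrections.}
Suppose that $|r^{(m)}|_2\le h^{1/5}$ and $|u^{(m)}|_\infty\le CA|\log h|$. By \eqref{Rp} and \eqref{R0}, we have $|w^{(m)}|_\infty\le Ch^{1/5}$ and $|w^{(m)}|_2\le CT|r^{(m)}|_2$. For the components of nonzero type, the last bound holds with $h$ in place of $T$. Therefore
\[
|r^{(m+1)}|_2\le C\big(TA^4|\log h|^4+hT^{-1}\big)|r^{(m)}|_2\le h^{\delta/2}|r^{(m)}|_2.
\]
After $J$ corrections,
\begin{equation}\label{last}
|r^{(J)}|_2\le h^{s+1},\qquad|u^{(J)}-u^{(0)}|_\infty\le Ch^{1/5}.
\end{equation}
By (M3), $\|u^{(J)}\|_{W_h^{s,\infty}}\le CA|\log h|$ and $\|r^{(J)}\|_{H^s_h}\le Ch^{s+1}$. Since $TA^4|\log h|^4\to0$, Lemma \ref{stab} applies. The solution $u$ of \eqref{nls} with force $f^{(J)}$ exists on $[0,T]$, and
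\begin{equation}\label{exact}
\|u(T)-u^{(J)}(T)\|_{H^s}\le h^{-s}\|u(T)-u^{(J)}(T)\|_{H^s_h}\le Ch.
\end{equation}

\step{Step 5. The final error is small in $H^s$.}
On a fixed neighborhood of $\sigma=1$, the force and all components of nonzero type vanish. There $w=u^{(J)}-U$ satisfies, by \eqref{appeq},
\[
\Delta w=-iT^{-1}\partial_\sigma w+\cN(U+w)-\cN(U)+r^{(J)}+O(h^\infty).
\]
By \eqref{last}, $w$ and its $\sigma$-derivatives up to order $s$ are $O(h^{1/5})$ in $L^\infty$. The same derivatives of $r^{(J)}$ are $O(h)$ in $H^s$. We differentiate the equation in $\sigma$ and use elliptic regularity and Moser's product estimate. Induction on $j$ gives
\[
\|\partial_\sigma^lw\|_{H^{2j}}\le CT^{-j}h^{1/5}\qquad\text{for }j+l\le s/2.
\]
Hence $\|w|_{\sigma=1}\|_{H^s}\le Ch^{1/5-1/40}\to0$. With \eqref{limit} and \eqref{exact}, and after absorbing the constant $-6i\lambda$ into $c_4$, we conclude that
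\[
I(c_4e^{i\kappa\theta}H)\in\cJ(O)\qquad\text{for all }c_4\in C_c^\infty(Q),\ \kappa\in\R.
\]

\step{Step 6. All jumps supported near $x_0$.}
Expanding $F\in C_c^\infty(Q\times(0,\ell))$ in a Fourier series in $\theta$, we obtain $I(FH)\in\cJ(O)$. Let $F_0$ be $\bar H$ times a nonnegative bump function at $(0,\theta_0)$. Then $\psi_0=I(F_0H)$ is positive on a neighborhood $B$ of $x_0$. For $\phi\in C_c^\infty(B)$, the function $F(q,\theta)=F_0(q,\theta)(\phi/\psi_0)(\gamma_q(\theta))$ satisfies $I(FH)=\phi$.
\end{proof}

\subsection{Proof of approximate controllability}

\begin{proof}[Proof of Theorem \ref{approx}]
Proposition \ref{jump} and a partition of unity give $C_c^\infty(\Omega)\subset\cJ(\omega)$. Let $x_0\in M$. Since $\Omega$ is open and dense, there is a small $\xi\neq0$ with $\exp_{x_0}(\pm\xi)\in\Omega$. Thus $x_0$ lies on an embedded arc with both ends in $\Omega$, and Proposition \ref{jump} gives $\cJ(\Omega)=C^\infty(M)$.

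It remains to show that $\cJ(\Omega)\subset\cJ(\omega)$. Let $u$ be a smooth solution on $[0,T]$ with force $f\in C_c^\infty((0,T)\times\Omega)$. Let $S_t$ be the nonlinear flow without force, and put $t_j=jT/N$. Then
\[
u(t_{j+1})=S_{T/N}u(t_j)-i\int_{t_j}^{t_{j+1}}f\,dt+O(N^{-2})\quad\text{in }H^s.
\]
On a bounded subset of $H^s$, the map $S_{T/N}$ has Lipschitz constant $1+C/N$ for large $N$. The integral term belongs to $C_c^\infty(\Omega)\subset\cJ(\omega)$. We alternate $S_{T/N}$ with these jumps, each realized with error and duration at most $N^{-2}$. By the discrete Gronwall lemma, we reach $u(T)$ up to $O(1/N)$ in $H^s$, in time at most $T+1/N$, with a force supported in $\omega$.
\end{proof}

\section{Exact controllability near zero}\label{sec4}

The linearized equation need not be controllable, so the usual fixed point argument is not available. We prove the following substitute.

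\begin{proposition}\label{local}
Let Assumption \ref{A} hold. There is an even integer $s_0$ such that, for every $T>0$, there exists $\eta>0$ with the following property. Every $u_0\in C^\infty(M)$ with $\|u_0\|_{H^{s_0}}\le\eta$ is steered to $u(T)=0$, along a smooth solution, by some $f\in C_c^\infty((0,T)\times\omega)$.
\end{proposition}

In this section $\eps\in[0,1]$ is an additional parameter. We write $v=\cO(\eps^a)$ if $v$ is microlocalized in a compact set and there is $C_0$ such that
\[
\|(h^2\partial_t)^lv\|_{L^2}\le C_lh^{-C_0}\eps^a+O(h^\infty)\qquad\text{for all }l\ge0.
\]
By (M3), the exponents $a$ add under multiplication. They are preserved by $\cG_p$ and by Duhamel integrals over times $O(h)$. The notation does not change when $h$ is replaced by $h/R$ with $R$ constant.

\begin{definition}
A \emph{path of order $(a,b)$} from $\phi$ to $\phi'$ is a continuous, piecewise smooth map $v:[0,t_1]\to C^\infty(M)$ with $v(0)=\phi$, $v(t_1)=\phi'$ and
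\[
Pv=\cN(v)+f+r,\qquad v,f=\cO(\eps^a),\qquad r=\cO(\eps^b).
\]
Here $f\in C_c^\infty((0,t_1)\times\omega)$ is supported in a fixed compact subset of $\omega$.
\end{definition}

Paths can be concatenated. They can also be reversed, since $\bar v(t_1-t)$ is a path from $\bar\phi'$ to $\bar\phi$.

\subsection{Producing a prescribed wave}

\begin{lemma}\label{pump}
Let $e$ be a unit vector at $x_0\in M$, let $\rho>0$, and let $\tau_1>0$ be such that $2k_4\tau_1$ is less than the injectivity radius. There is a neighborhood $\mathcal U$ of $(x_0,0)$ in $T^*M$ with the following property. If $\phi=\cO(\eps)$ is microlocalized in $\mathcal U$, there are free waves $v_j=e^{it\Delta}v_j(0)=\cO(\eps^{1/5})$, $j=1,\dots,4$, such that $v_j(0)$ is microlocalized within distance $\rho$ of $(x_0,k_je)$ and
\begin{equation}\label{kick}
6i\lambda\int_{|t|\le\tau_1h}e^{-it\Delta}(v_1^2\bar v_2\bar v_3v_4)\,dt=\phi+O(h^\infty).
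\end{equation}
\end{lemma}

\begin{proof}
Put $\tau=t/h$ and $U(\tau)=e^{ih\tau\Delta}$. For $j=1,2,3$, let $\varphi_j$ be a real solution of $\partial_\tau\varphi_j+|d\varphi_j|^2=0$ for small $\tau$. We choose its initial value so that, at $(0,x_0)$, we have $d\varphi_j=k_je$ and the spatial Hessian is $g$ for $j=1$ and $0$ for $j=2,3$. Let $y_j=U(\tau)(ae^{i\varphi_j(0)/h})$, where $a$ is a cutoff with $a(x_0)=1$.

Let $\tau_0\le\tau_1$ be small. The waves $y_j$ have different speeds. If $\supp a$ is small enough, $W=y_1^2\bar y_2\bar y_3$ is therefore negligible for $\tau_0/2\le|\tau|\le\tau_1$. The WKB method gives, for $|\tau|\le\tau_1$,
\[
W=b\,e^{i\Phi/h}+O(h^\infty),\qquad\Phi=2\varphi_1-\varphi_2-\varphi_3,
\]
where $b$ is a classical symbol supported in $|\tau|<\tau_0$, with $b(0,x_0)=1$. Consider
\[
L=\int U(-\tau)\,b(\tau)e^{i\Phi(\tau)/h}\,U(\tau)\,d\tau.
\]

\step{Claim.} Microlocally near $(x_0,0)$, $h^{-1}LL^*$ is an elliptic pseudodifferential operator.

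\medskip
The unitary operators $F(\tau)=U(-\tau)e^{i\Phi(\tau)/h}U(\tau)$ satisfy $-ih\partial_\tau F=\widehat D(\tau)F$. By Egorov's theorem, $\widehat D(\tau)$ is microlocally pseudodifferential, with principal symbol
\[
D(\tau,\cdot)=\big(|\xi|^2-|\xi-d\Phi|^2+\partial_\tau\Phi\big)\circ G_\tau.
\]
The point $(x_0,0)$ is fixed by $G_\tau$. Writing $\xi_j=d\varphi_j(\tau,x_0)$, we find
\[
D(\tau,x_0,0)=-|2\xi_1-\xi_2-\xi_3|^2-2|\xi_1|^2+|\xi_2|^2+|\xi_3|^2.
\]
At $\tau=0$ we have $\dot\xi_1=-2e$ and $\dot\xi_2=\dot\xi_3=0$. Hence, by \eqref{res},
\[
D(0,x_0,0)=0,\qquad\partial_\tau D(0,x_0,0)=8-8k_4\ne0.
\]

Now $LL^*$ is the integral in $(\tau,\tau')$ of $\tilde b(\tau)F(\tau)F(\tau')^*\tilde b(\tau')^*$, where $\tilde b(\tau)=U(-\tau)b(\tau)U(\tau)$ is microlocally pseudodifferential. The operator $F(\tau)F(\tau')^*$ is the propagator of $\widehat D$. By the short-time parametrix \cite[Section 10.2]{Zw}, the integrand has, microlocally near $(x_0,0)$, the kernel
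\[
(2\pi h)^{-3}\int e^{i(S(\tau,\tau',x,\xi)-x'\cdot\xi)/h}\,c(\tau,\tau',x,\xi;h)\,d\xi.
\]
Here $\partial_\tau S=D(\tau,x,\partial_xS)$ and $S=x\cdot\xi$ for $\tau=\tau'$. The symbol $c$ is supported in $|\tau|,|\tau'|<\tau_0$, and its principal part equals $1$ at $(0,0,x_0,0)$.

It follows that $S=x\cdot\xi+(\tau-\tau')\widetilde D$, with $\widetilde D=D$ for $\tau=\tau'$. Since $\partial_\tau D\ne0$, the functions $\tau-\tau'$ and $\widetilde D$ can replace $(\tau,\tau')$ as variables of integration when $\tau_0$ is small. The phase $S-x\cdot\xi$ is their product. Stationary phase in these two variables gives $h$ times a classical symbol, whose principal part at $(x_0,0)$ is $2\pi/|\partial_\tau D|$. This proves the claim.

Choose a pseudodifferential operator $Y$, microlocalized close to $(x_0,0)$, such that $LL^*Y=h$ microlocally on a neighborhood $\mathcal U$ of that point. Since $d\Phi(0,x_0)=-k_4e$, the range of $L^*Y$ is microlocalized within distance $\rho$ of $(x_0,k_4e)$ when $\tau_0$ and the neighborhoods are small. Set
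\[
v_j(0)=\|\phi\|_{L^2}^{1/5}y_j(0)\quad(j\le3),\qquad v_4(0)=\frac{\|\phi\|_{L^2}^{1/5}}{6i\lambda h^2}\,L^*Y\frac{\phi}{\|\phi\|_{L^2}},
\]
with $v_j=0$ if $\phi=0$. These waves have the required properties.
\end{proof}

\subsection{Removing a small state}
We first treat states localized in $\Omega$, to high accuracy.

\begin{lemma}\label{pass}
Every $x_0\in\Omega$ has a neighborhood $B\subset\Omega$ with the following property. Let $\phi,\psi=\cO(\eps)$ be localized in $B$ and $\Omega$ respectively, and let $\eta>0$. There is a path of order $(1/5,10)$ and duration $t_1\le\eta h$ from $\phi+\psi$ to $e^{it_1\Delta}\psi+\psi'$, where $\psi'=\cO(\eps^{9/5})$ and both terms are localized in $\Omega$.
\end{lemma}

\begin{proof}
Take an embedded arc through $x_0$ with both ends in $\omega$, and let $e$ be its direction at $x_0$. We use Section \ref{sec2} with $O=\omega$ and the parameter $h'=h/R$, where $R$ is a large constant chosen last. We work on $|t|\le C_1h'$. Let $z$ be the free wave equal to $\phi+\psi$ at $t=-C_1h'$. By (M4), it has type $0$ and width $O(1/R)$.

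Prepare twelve corrections as in Remark \ref{widths}. Let $\chi_j$ be the cutoff of Lemma \ref{absorb} i at $(x_0,k_je)$, for the required initial width. Choose a small $\tau_1$ such that all $\chi_j$ equal $1$ on $[-\tau_1,\tau_1]$, and apply Lemma \ref{pump} with a small $\rho$. Let $B\subset\Omega$ be a neighborhood of $x_0$ with $\overline B\times\{0\}\subset\mathcal U$. For large $R$, the lemma gives waves $v_j$ associated with $e^{iC_1h'\Delta}\phi$.

The waves $\tilde v_j=\chi_j(t/h')v_j$ have type $k_j$, and $P\tilde v_j$ is localized in $\omega$. Their speeds differ and the arc is embedded. For small $\rho$ their resonant product is therefore negligible when $|t|\ge\tau_1h'$.

Set $u^{(0)}=z+\sum\tilde v_j$ and $r^{(0)}=-\cN(u^{(0)})=\cO(\eps)$. Let $\cG_0F$ be the solution of $Pw=F$ with $w(-C_1h')=0$. Splitting $r^{(m)}$ according to types, define
\[
u^{(m+1)}=u^{(m)}-\sum_p\cG_pr_p^{(m)},\qquad r^{(m+1)}=\cN(u^{(m)})-\cN(u^{(m+1)}).
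\]
By induction, $u^{(m)}=\cO(\eps^{1/5})$ and $r^{(m)}=\cO(\eps^{1+4m/5})$. Moreover, $Pu^{(m)}-\cN(u^{(m)})-r^{(m)}$ is $\cO(\eps^{1/5})$ and is localized in $\omega$.

Each application of $\cG_p$, $p\ne0$, lengthens a time support by at most $(1+\ell/|p|)h'$. We can thus fix $C_1$ beforehand, independently of the widths, so that the force and all terms of nonzero type vanish near $t=\pm C_1h'$. Then $u^{(12)}$ is a path of order $(1/5,10)$ and duration $t_1=2C_1h/R$.

By Lemma \ref{algebra}, the part of type $0$ of $\cN(u^{(0)})$ is the resonant term plus $\cO(\eps^{9/5})$. By \eqref{kick}, the Duhamel integral of the resonant term cancels $e^{it_1\Delta}\phi$ at the final time. The later corrections are $\cO(\eps^{9/5})$. So the final state has the stated form.

It remains to locate it. Terms built from $z$ alone stay within distance $O(1/R)$ of the compact sets where $\phi$ and $\psi$ are localized. Every other term contains some $\tilde v_j$ and stays near the arc, because $\cG_0$ moves a term by at most a constant times its width. The arc is a compact subset of $\Omega$. Choosing first the widths small and then $R$ large, we keep all terms localized in $\Omega$ and obtain $t_1\le\eta h$.
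\end{proof}

\begin{lemma}\label{erase}
If $\phi=\cO(\eps)$ is localized in $\Omega$, there are paths of order $(1/5,10)$ and duration $h$ from $\phi$ to $0$ and from $0$ to $\phi$.
\end{lemma}

\begin{proof}
Write $\phi$ as a finite sum of pieces localized in neighborhoods given by Lemma \ref{pass}. Remove the pieces one after the other. We take the durations so short that, by (M1), each freely evolving piece is still in its neighborhood when its turn comes. The resulting state is $\cO(\eps^{9/5})$ and is localized in $\Omega$.

We do this four times, replacing $\eps$ by $\eps^{9/5}$ each time, within a total time $h/2$. Since $(9/5)^4>10$, the state is then $\cO(\eps^{10})$. During the remaining time we interpolate linearly to zero and put the whole error in $r$. The second path is obtained by reversing the path from $\bar\phi$ to $0$.
\end{proof}

We can now emit and absorb waves anywhere in $\Omega$. This lets us reach the remaining points.

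\begin{lemma}\label{onestep}
Let Assumption \ref{A} hold. For every $\phi=\cO(\eps)$ there is a path of order $(1/25,29/25)$ and duration $h$ from $\phi$ to $0$.
\end{lemma}

\begin{proof}
Fix $x_0\in M$. Let $\Sigma$ be the finite set of nonzero types in $\cN(v_1+\dots+v_4)$; it contains the $k_j$. Since $\Omega$ is open and dense, there are a unit vector $e$ and a small $\tau_1>0$ such that
\begin{equation}\label{points}
\exp_{x_0}(\pm2p\tau_1e)\in\Omega\qquad\text{for all }p\in\Sigma.
\end{equation}
Apply Lemma \ref{pump} with a small $\rho$ and the parameter $h'=h/R$. Let $z=\cO(\eps)$ be a free wave such that $z(0)$ is localized in a neighborhood $B$ of $x_0$ with $\overline B\times\{0\}\subset\mathcal U$. For large $R$, the lemma gives waves $v_j$ associated with $z(0)$. With $v=\sum v_j$, set
\[
u(t)=z(t)+v(t)-i\int_{-\tau_1h'}^te^{i(t-t')\Delta}\cN(v(t'))\,dt',\qquad|t|\le\tau_1h'.
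\]
This is a path of order $(1/5,9/5)$ with no force.

At $t=\tau_1h'$, the resonant monomial has cancelled $z$, by \eqref{kick}. The contribution of a monomial involving a single $v_j$ travels with that wave. Any other monomial is negligible outside a small neighborhood of $(t/h',x)=(0,x_0)$, and has frequency close to $pe$ for some $p\in\Sigma$. By (M1) and \eqref{points}, if $\rho$ is small, both $u(\tau_1h')$ and $v(-\tau_1h')$ are localized in $\Omega$. Both are $\cO(\eps^{1/5})$.

Lemma \ref{erase}, with $\eps^{1/5}$ and $h'$ in place of $\eps$ and $h$, gives paths of order $(1/25,2)$ from $0$ to $v(-\tau_1h')$ and from $u(\tau_1h')$ to $0$. We add the free wave $z$ to the first one, which adds $\cO(\eps^{1+4/25})$ to its error. Concatenating the three paths, we remove $z$ by a path of order $(1/25,29/25)$ and duration $(2+2\tau_1)h/R$.

For a general $\phi$, use a finite partition of unity subordinate to the neighborhoods $B$, and remove the pieces in turn with $R$ large. The pieces that are waiting evolve freely and stay in their neighborhoods. They add $\cO(\eps^{29/25})$ to the error. After the last piece, the path stays at zero until time $h$.
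\end{proof}

\subsection{The iteration}

\begin{proof}[Proof of Proposition \ref{local}]
Let $\Pi_h$ be the spectral projector on $\{-h^2\Delta\le1\}$. Apply Lemma \ref{onestep} to the family of all $\phi=\Pi_h\phi$ with $\|\phi\|_{L^2}\le\eps$. By (M3), there is an integer $C_0\ge0$ such that, for all $s$ and $l$,
\begin{equation}\label{sizes}
\begin{split}
\|v\|_{W_h^{s,\infty}}+\|(h^2\partial_t)^lf\|_{W^{s,\infty}_h}&\le C_{s,l}h^{-C_0}\eps^{1/25}+O(h^\infty),\\
\|r\|_{H^s_h}&\le C_sh^{-C_0}\eps^{29/25}+O(h^\infty).
\end{split}
\end{equation}
Put $K=25(C_0+1)$ and $s_0=2K$. If $\eps\le h^K$, then $\|v\|_{W^{s,\infty}_h}\le C_s$ and $\|r\|_{H_h^s}\le C_s(h\eps+h^s)$.

Let $h_j=2^{-j^2}$, and take $j_0$ so large that $\sum_{j\ge j_0}h_j<T$. Start from $\phi_{j_0}=u_0$. Given $\phi_j$, put $\eps_j=\|\phi_j\|_{L^2}$, and let $v_j$ be the path from $\Pi_{h_j}\phi_j$ to $0$, with force $f_j$. Let $u$ be the exact solution with datum $\phi_j$ and force $f_j$, and let $\phi_{j+1}$ be its value after time $h_j$. Define
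\[
b_j(s)=1+\|(h_{j-1}^{-2}-\Delta)^{s/2}\phi_j\|_{L^2}.
\]
Then
\begin{equation}\label{tails}
\eps_j\le h_{j-1}^sb_j(s),\qquad\|(1-\Pi_{h_j})\phi_j\|_{H^s_{h_j}}\le C_sh_j^sb_j(s).
\end{equation}

Suppose that
\begin{equation}\label{ind}
h_{j-1}^{s_0}b_j(s_0)\le h_j^K.
\end{equation}
Then $\eps_j\le h_j^K$. Since $h_jh_{j-1}^s\le C_sh_j^s$, the error of $v_j$ is at most $C_sh_j^sb_j(s)$ in $H^s_{h_j}$. For $s=s_0$ this bound is $O(h_j^K)$, so Lemma \ref{stab} applies when $j_0$ is large. The solution exists during step $j$ and, for every integer $s\ge2$,
\begin{equation}\label{stepest}
\|u-v_j\|_{H^s_{h_j}}\le C_sh_j^sb_j(s).
\end{equation}
As $v_j$ ends at zero, we deduce that $b_{j+1}(s)\le C_sb_j(s)$.

Choose $\eta=h_{j_0-1}^{s_0}$, so that $b_{j_0}(s_0)\le2$. For large $j_0$ we have $2C_{s_0}^jh_{j-1}^{2K}\le h_j^K$ for all $j\ge j_0$. Hence \eqref{ind} holds at every step, by induction.

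Since $u_0$ is smooth, $b_j(s)$ grows at most exponentially in $j$ for each $s$. By \eqref{tails}, $\eps_j=O(h_j^N)$ for every $N$. By \eqref{sizes} and \eqref{stepest}, all derivatives of $f_j$, and all Sobolev norms of $u$ during step $j$, tend to zero. The forces are supported in one compact subset of $\omega$. Concatenating the steps and extending by zero, we obtain $f\in C_c^\infty((0,T)\times\omega)$ and a smooth solution with $u(T)=0$.
\end{proof}

\section{Global controllability: Proof of the main results}\label{sec5}

\begin{proof}[Proof of Theorem \ref{main}]
Let $s_0$ and $\eta$ be given by Proposition \ref{local} for the time $T/4$. By Theorem \ref{approx} with $s=s_0$, the function $-u_0$ is a jump. So we can steer $u_0$, in time less than $T/4$, to a smooth state of $H^{s_0}$ norm less than $\eta$. Proposition \ref{local} then brings the solution to zero before time $T/2$, and we leave it there.

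In the same way, steer $\bar u_1$ to zero along a solution $\tilde u$ on $[0,T/2]$ with force $\tilde f$. On $[T/2,T]$, take $u(t)=\overline{\tilde u(T-t)}$ and $f(t)=\overline{\tilde f(T-t)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}]
We begin with a fact valid for every metric. Let $O,O'$ be nonempty open sets. The unit vectors based in $O$ whose forward geodesic meets $O'$ form a nonempty open set. By Poincar\'e recurrence, one of these geodesics later returns to $O$. We obtain a geodesic segment $\gamma$ which has both ends in $O$ and meets $O'$. We may assume that its lift $(\gamma,\dot\gamma)$ is injective: if the geodesic is periodic, we take slightly less than one minimal period.

\step{Case i.}
For every Killing field $X$, the product $g(X,\dot\gamma)$ is constant along $\gamma$. Killing fields span each tangent space. Hence $\gamma(\theta)=\gamma(\theta')$ implies $\dot\gamma(\theta)=\dot\gamma(\theta')$, and $\gamma$ is embedded. Taking $O=\omega$ and $O'$ arbitrary, we see that $\Omega$ is dense.

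\step{Case ii.}
Let $\mathcal M(O,O')$ be the set of metrics admitting an embedded arc which has both ends in $O$ and meets $O'$. This set is open in the $C^\infty$ topology. It suffices to prove that it is dense, and then to intersect over $O,O'$ in a countable basis. We use a perturbation of the kind used for closed geodesics in \cite{Rad}.

Given $g$, take $\gamma$ as above. At a self-intersection the two velocities are not equal. They are not opposite either, since $\dot\gamma$ would then vanish halfway between the two parameters. Thus there are finitely many self-intersections, and we may assume that the ends are not among them.

Near each crossing, replace the branches by nearby geodesic segments that are pairwise disjoint. This is possible in dimension three. Reconnect them to $\gamma$ along fixed short subarcs that meet no other branch. We obtain an embedded curve $\tilde\gamma$, arbitrarily $C^\infty$-close to $\gamma$, whose curvature vector is small and supported in the reconnecting subarcs.

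In fixed neighborhoods of those subarcs, choose a $C^\infty$-small function $\varphi$ such that, along $\tilde\gamma$, $\varphi=0$ and $\nabla\varphi$ equals the curvature vector. If $\mathbf t$ is the unit tangent of $\tilde\gamma$, the connection of $e^{2\varphi}g$ satisfies
\[
\widetilde\nabla_{\mathbf t}\mathbf t=\nabla_{\mathbf t}\mathbf t+2d\varphi(\mathbf t)\mathbf t-\nabla\varphi=0.
\]
So $\tilde\gamma$ is a geodesic, and $e^{2\varphi}g\in\mathcal M(O,O')$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{R3}]
For a rotation-invariant metric, the lines through the origin are geodesics, being fixed sets of isometries. So the hypothesis holds in that case.

In general, regard $\{|x|<R+3\}$ as part of a large torus, with $g$ extended by the flat metric. Assumption \ref{A} holds there for the complement of $\{|x|\le R\}$, as we see by shortening the given arcs. By Theorem \ref{main}, there is a smooth solution $\tilde u$ on the torus, with no force on $\{|x|\le R\}$, whose end states agree with $u_0$ and $u_1$ on $\{|x|\le R+2\}$. Let $\chi\in C_c^\infty(\{|x|<R+2\})$ equal $1$ for $|x|\le R+1$. Then
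\[
u=\chi\tilde u+(1-\chi)\Big(\big(1-\tfrac tT\big)u_0+\tfrac tTu_1\Big),\qquad f=Pu-\cN(u)
\]
have the required properties.
\end{proof}

\appendix

\section{Stability for the Cauchy problem}\label{apA}

For $s\ge2$ the space $H^s(M)$ is an algebra, so \eqref{nls} is locally well posed in it. With smooth data and force, the solution exists and stays smooth as long as it is bounded.

\begin{lemma}\label{stab}
Let $t_1\le1$, and let $v:[0,t_1]\to C^\infty(M)$ be continuous and piecewise smooth, with $Pv=\cN(v)+f+r$ and $f$ smooth. Let $u$ solve \eqref{nls} with the same force and a smooth datum. For integers $s\ge2$, set
\[
D_s=\Big(\|u(0)-v(0)\|_{H^s_h}+\sup_t\|r\|_{H_h^s}\Big)\exp\Big(C_st_1\big(1+\sup_t\|v\|_{W_h^{s,\infty}}\big)^4\Big).
\]
There are constants $C_s,c>0$, independent of $h\in(0,1]$, with the following property. If $D_s\le ch^{3/2}$ for one $s\ge2$, then $u$ exists on $[0,t_1]$ and $\|u-v\|_{H^s_h}\le D_s$ there for all $s\ge2$.
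\end{lemma}

\begin{proof}
The difference $w=u-v$ solves $Pw=\cN(v+w)-\cN(v)-r$. The Leibniz rule and Moser's estimate give
\[
\|\cN(v+w)-\cN(v)\|_{H^s_h}\le C_s\big(\|v\|_{W^{s,\infty}_h}+\|w\|_{L^\infty}\big)^4\|w\|_{H^s_h}.
\]
The group $e^{it\Delta}$ is unitary on $H^s_h$. By Gronwall's lemma, $\|w\|_{H^s_h}\le D_s$ as long as $\|w\|_{L^\infty}\le1$. Since $\|w\|_{L^\infty}\le Ch^{-3/2}\|w\|_{H^2_h}$, a continuity argument concludes the proof.
\end{proof}

\section{Obstructions on the sphere}\label{apB}

\begin{proof}[Proof of Proposition \ref{sphere}]
View $S^3$ as a subset of $\mathbb C^2$, with $\omega\subset\{|z_1|\le r_0\}$ and $r_0<1$. The normalized eigenfunctions $e_m=z_1^m/\|z_1^m\|_{L^2}$ are $O(\sqrt m\,r_0^m)$ on $\omega$. If the linear equation steers $u_0$ to zero, Duhamel's formula shows that $\langle u_0,e_m\rangle$ decays exponentially. The smooth function $\sum e^{-\sqrt m}e_m$ therefore proves i.

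Let now $u\in C([0,T];H^s)$ solve \eqref{nls} with $u(T)=0$. Fix a small $\eta>0$. For large $m$, set $d=\lceil m^{1-\eta}\rceil$ and $J=\lceil m^{\eta/2}\rceil$. Decompose $L^2(S^3)$ according to the degree $l$ of spherical harmonics and the weight $\mu$ under rotations of $z_1$. For $0\le j\le J$, let $\Pi_j$ be the orthogonal projector on
\[
\{\,l\le m+4jd,\ \ |\mu|\ge m-4jd\,\}.
\]
It commutes with $\Delta$ and with conjugation, and it annihilates polynomials of degree at most $5d$.

The rotation field has length $|z_1|$. With $h=1/m$, the range of $\Pi_J$ is microlocalized where $|\xi|\le1$ and the symbol of this field has modulus at least $1$. This set lies over the circle $|z_1|=1$. Consequently $\|\Pi_jf\|_{L^1L^2}=O(m^{-\infty})$.

Let $u^\flat$ be the projection of $u$ on degrees at most $d$. Taylor's formula at $u^\flat$ gives
\[
\cN(u)=W_0+W_1u+W_2\bar u+r,\qquad\|r\|_{L^2}\le C\|u-u^\flat\|_{L^\infty}\|u-u^\flat\|_{L^2}\le Cd^{3/2-2s}.
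\]
Here $W_0$ is a polynomial of degree at most $5d$, and $W_1,W_2$ are uniformly bounded polynomials of degree at most $4d$. Multiplication by $W_1$ or $W_2$ changes $l$ and $\mu$ by at most $4d$. Thus, for $j<J$,
\[
\|\Pi_ju(t)\|_{L^2}\le C\int_t^T\|\Pi_{j+1}u(t')\|_{L^2}\,dt'+Cd^{3/2-2s}.
\]
Iterating $J$ times, we obtain
\[
|\langle u_0,e_m\rangle|\le\|\Pi_0u_0\|_{L^2}\le Ce^{CT}d^{3/2-2s}+C\frac{(CT)^J}{J!}.
\]
Since $\eta$ is arbitrary, $\langle u_0,e_m\rangle=O(m^{-\sigma})$ for every $\sigma<2s-3/2$. If $s'<\sigma<2s-3/2$, the function $\sum_k2^{-k\sigma}e_{2^k}$ belongs to $H^{s'}$, and each of its nonzero multiples violates this decay for larger exponents. This proves ii.
\end{proof}

\end{document}
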